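# The Relaxed Variable Metric Primal-Dual Fixed-Point Algorithm with a Nonconvex Smooth Term and a Separable or Polyhedral Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Tang, Wen and Li proved that the relaxed variable metric primal-dual fixed-point algorithm for minimizing $f(x)+h(Lx)$ converges when $f$ and $h$ are convex and the metrics are monotone. We remove the convexity of $f$ and the monotonicity of the metrics under a stability property of $(h,L)$. This property holds for every matrix $L$ if $h$ is convex and separable or polyhedral, and for every convex $h$ if $L$ is surjective. If the objective is bounded below, the primal stepsize is small relative to the negative curvature of $f$, and each change of metric is small, then the residuals are square summable. The changes need not be summable or tend to zero. For definable data in finite dimensions, bounded iterates converge with finite length. For the unrelaxed algorithm with constant stepsizes and separable $h$, our bound on the negative curvature is optimal up to an explicit factor, which tends to two for small dual stepsizes. For convex problems with a stable pair and a saddle point, bounded iterates have residual $O(1/k)$ when the changes of metric are summable. An example shows that stability cannot be omitted.

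**Keywords:** primal-dual; variable metric; nonconvex optimization; error bound

**MSC:** 65K05; 90C25; 90C26

## 1. Introduction

This paper concerns the problem

$$\min_{x\in H}F(x):=f(x)+h(Lx), \tag{1}$$

where $H$ and $G$ are real Hilbert spaces, $L:H\to G$ is a nonzero bounded linear operator, and $h$ is proper, convex and lower semicontinuous. The function $f$ has a $\frac1\beta$-Lipschitz gradient but **need not be convex**. We fix $\mu\in[0,1/\beta]$ such that $f+\frac\mu2\|\cdot\|^2$ is convex; the choice $\mu=1/\beta$ is always possible. Throughout, $F_*=\inf F$ is assumed finite.

A typical instance is deblurring under Cauchy noise,

$$\min_{x\in\mathbb R^N}\ \sum_i\log\big(1+(Ax-b)_i^2\big)+\omega\|Lx\|_1, \tag{2}$$

where $A$ is a blurring matrix, $\omega>0$, and $L$ is the two-dimensional discrete gradient. This $L$ is not surjective.

The Lagrangian of (1) and its set of Karush–Kuhn–Tucker points are

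$$K(v,x)=f(x)+\langle Lx,v\rangle-h^*(v),\qquad \Omega=\{(v,x):\nabla f(x)+L^*v=0,\ Lx\in\partial h^*(v)\}.$$

For convex $f$, a standard method is the primal-dual fixed-point algorithm PDFP²O, also called PAPC [2–4]. It has versions with an adapted metric [5] and with dynamic stepsizes [6]. Huang et al. [1] unified these in a relaxed variable metric algorithm, Rv_PDFP²O. Their main result, [1, Theorem 1], gives vanishing residuals and weak convergence for monotone metrics. Larger dual stepsizes were obtained in [7], larger relaxation parameters for quadratic $f$ in [8], and ergodic rates for large stepsizes in [9]. The general variable metric theory [10] permits summable violations of monotonicity, and recent work still uses this condition [11]. All of these results assume convexity.

For nonconvex $f$, the closest analyses require $L$ to be surjective [12,13] or $h$ to be the indicator of a point [14]. Other approaches change the algorithm. Zhang and Luo [15] treat linear and box constraints with an additional smoothing sequence. Böhm and Wright [16] smooth $h$ with a vanishing parameter, and Tao [17] showed that the iterates of variable smoothing schemes can fail to converge. Table 1 compares the settings.

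**Table 1.** Assumptions in related convergence results.

| Method | $f$ | Restriction on $(h,L)$ | Change of metric |
|---|---|---|---|
| PDFP²O [3,7] | convex | none | none |
| Rv_PDFP²O [1] | convex | none | monotone |
| Forward–backward schemes [10] | convex | none | monotone up to summable terms |
| ADMM [12] | nonconvex | $L$ surjective ($h$ may be nonconvex) | none |
| Prox-PDA [14] | nonconvex | linear equality constraints | none |
| This paper | nonconvex | $h$ separable or polyhedral, or $L$ surjective | small at each step |

We show that the unmodified Rv_PDFP²O decreases a merit function whenever $(h,L)$ is stable in the sense of Definition 1. For such pairs this improves [1, Theorem 1] in three ways.

1. The function $f$ may be nonconvex if the primal stepsize is small enough (Theorems 1 and 2). To our knowledge, this is the first such result for PDFP²O that allows every separable convex $h$ and every matrix $L$.
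2. The metrics may oscillate forever if each change is small (Theorem 1).
3. In the finite-dimensional convex setting of [1], the last-iterate residual is $O(1/k)$ (Theorem 3). The general rate for an averaged operator is $o(1/\sqrt k)$ [18].

Stability is an additional hypothesis, so we do not supersede [1] for arbitrary pairs. Proposition 1 shows that some such hypothesis is unavoidable once $f$ is nonconvex. For Lipschitz $h$ without stability, including isotropic total variation, we prove only a bound on the mean residual (Theorem 4).

Section 2 collects the tools and identifies stable pairs. Section 3 contains the convergence results, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries and Related Work

We write $\varphi=h\circ L$, $\|x\|_U^2=\langle x,Ux\rangle$, and $\Delta a^k=a^{k+1}-a^k$. A point $x$ is *critical* if $-\nabla f(x)\in\partial\varphi(x)$. We also set

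$$D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle,$$

so that $|D_f(x',x)|\le\|x'-x\|^2/(2\beta)$.

**Lemma 1.** *Let $\ell\ge1/\beta$, $a=x'-x$, $g=\nabla f(x')-\nabla f(x)$ and $S=\langle g+\mu a,\ell a-g\rangle$. Then*

$$S\ge0,\qquad D_f(x',x)\le\tfrac12\langle g,a\rangle+\frac{S}{2(\ell+\mu)},\qquad \langle g,a\rangle\ge\beta\|g\|^2-2\mu\|a\|^2 .$$

**Proof.** The function $\phi=f+\frac\mu2\|\cdot\|^2$ is convex with $(\ell+\mu)$-Lipschitz gradient. Hence $D_\phi(x,x')$ and $D_\phi(x',x)$ are both at least $\|g+\mu a\|^2/(2(\ell+\mu))$ [19, Theorem 18.15]. Their sum is $\langle g+\mu a,a\rangle$, which gives the first two claims. For $\ell=1/\beta$, the inequality $S\ge0$ reads

$$\langle g,a\rangle\ge\beta\|g\|^2-\mu\|a\|^2+\beta\mu\langle g,a\rangle,$$

and $\beta\langle g,a\rangle\ge-\|a\|^2$. □

We use the following uniform Kurdyka–Łojasiewicz inequality ([20] and [21, Lemma 6]). Let $\Phi$ be a proper lower semicontinuous function on a Euclidean space, definable in an o-minimal structure. Examples are semialgebraic functions and functions built from them with $\exp$ and $\log$. Suppose that $\Phi$ equals a constant $\bar\Phi$ on a compact set $\mathcal C\subset\operatorname{dom}\partial\Phi$, where $\partial$ is the limiting subdifferential. Then there are $\delta>0$ and a continuous concave $\psi:[0,\delta)\to[0,\infty)$, with $\psi'>0$ on $(0,\delta)$, such that

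$$\psi'(\Phi(w)-\bar\Phi)\operatorname{dist}(0,\partial\Phi(w))\ge1 \tag{3}$$

whenever $\operatorname{dist}(w,\mathcal C)<\delta$ and $0<\Phi(w)-\bar\Phi<\delta$.

**Definition 1.** Let $\kappa\ge1/\|L\|$. The pair $(h,L)$ is *$\kappa$-stable* if, for all $x\in H$, $n\in G$ and $v\in\partial h(n)$, there is $z\in H$ with

$$L^*v\in\partial\varphi(z),\qquad \|z-x\|\le\kappa\|Lx-n\|.$$

For $G=\mathbb R^m$, put $H_0=(\ker L)^\perp$. Call $J\subset\{1,\dots,m\}$ a *basis* if the rows of $L$ indexed by $J$ define a bijection $L_J:H_0\to\mathbb R^J$. Let

$$\chi(L)=\max\{\|L_J^{-1}\|:J\text{ is a basis}\}.$$

**Lemma 2.** *The pair $(h,L)$ is $\kappa$-stable in each of the following cases:*

1. *$G=\mathbb R^m$ and $h(w)=\sum_ih_i(w_i)$ is separable, with $\kappa=\chi(L)$;*
2. *$G=\mathbb R^m$ and $h$ is polyhedral, with some finite $\kappa$;*
3. *$L$ is surjective, with $\kappa=\|L^\dagger\|$.*

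**Proof.** Fix $x,n,v$ and put $c=n-Lx$. We need a minimizer $z=x+w$ of $\varphi-\langle L^*v,\cdot\rangle$ with $\|w\|\le\kappa\|c\|$.

(1) Up to a constant, we must minimize

$$\Phi(w)=\sum_i\phi_i\big((Lw-c)_i\big),\qquad \phi_i(t)=h_i(n_i+t)-v_it,$$

over $H_0$. Each $\phi_i$ is convex and minimal at $0$.

Given $w\in H_0$, consider the polyhedron of all $w'\in H_0$ such that each $(Lw'-c)_i$ is zero or has the sign of $(Lw-c)_i$. It contains $w$ and contains no line. Thus $w=w'+w''$, where $w'$ is a convex combination of its vertices and $w''$ is a recession direction. Each $(Lw'')_i$ is also zero or has the sign of $(Lw-c)_i$. Therefore $(Lw'-c)_i$ lies between $0$ and $(Lw-c)_i$, and so $\Phi(w')\le\Phi(w)$.

Every vertex has the form $L_J^{-1}c_J$ for a basis $J$, so $\|w'\|\le\chi(L)\|c\|$. Hence the proper lower semicontinuous function $\Phi$ attains its infimum in the ball of this radius.

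(2) For $c'\in\mathbb R^m$, consider the linear program

$$\min\{\theta-\langle v,Lw\rangle:\ w\in H_0,\ (c'+Lw,\theta)\in\operatorname{epi}h\}.$$

For $c'=n$, the point $(0,h(n))$ is optimal. For $c'=Lx$, the program is feasible because $\varphi$ is proper, and bounded because $v\in\partial h(n)$.

By [22, Theorem 10.5], if two solvable linear programs differ only in their right-hand sides, then each solution of one lies within a constant times that difference of a solution of the other. The constant depends only on the constraint matrix. This proves the claim.

(3) Take $w=L^\dagger c$, so that $Lz=n$. □

### Related Work

The constant $\chi(L)$ is known from weighted least squares [23]. The proof of Lemma 2(1) follows the observation of Ben-Tal and Teboulle [24] that such minimizers lie in the convex hull of the basic solutions.

Merit functions consisting of a Lagrangian and a squared step appear in [13,14]. There the dual increment is controlled by its image under $L^*$, which is impossible if the dual variable moves along $\ker L^*$. Combining a duality gap with an error bound is an idea of Zhang and Luo [15]. Our new ingredient is the particular gap $h^*(v)-\varphi^*(L^*v)$. It pays for motion along $\ker L^*$ and requires no change to the algorithm.

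## 3. The Relaxed Variable Metric Algorithm with a Nonconvex Smooth Term

Let $P_k$ and $Q_k$ be self-adjoint, strongly positive operators, and write $u^k=(v^k,x^k)$. The algorithm of [1] is

$$\begin{cases}\tilde v^k=\operatorname{prox}^{P_k}_{h^*}\big(v^k+P_k^{-1}L(x^k-Q_k^{-1}(\nabla f(x^k)+L^*v^k))\big),\\ \tilde x^k=x^k-Q_k^{-1}(\nabla f(x^k)+L^*\tilde v^k),\\ u^{k+1}=u^k+\rho_k(\tilde u^k-u^k),\end{cases} \tag{4}$$

where $\operatorname{prox}^P_{h^*}(w)$ minimizes $h^*+\frac12\|\cdot-w\|_P^2$.

### 3.1. Convergence Analysis

Set

$$M_k=P_k-LQ_k^{-1}L^*,\quad W_k=\operatorname{diag}(M_k,Q_k),\quad d^k=(d_v^k,d_x^k)=\tilde u^k-u^k,\quad r_k=\|d^k\|_{W_k}.$$

With $p^k=M_kd_v^k$, the first two lines of (4) say that

$$n^k:=L\tilde x^k-p^k\in\partial h^*(\tilde v^k),\qquad y^k:=L^*\tilde v^k=-\nabla f(x^k)-Q_kd_x^k. \tag{5}$$

We measure the change of metric and the nonconvexity by

$$\eta_k=\|W_k^{-1/2}W_{k+1}W_k^{-1/2}-I\|,\qquad \varepsilon_k=\eta_k+\mu\|Q_k^{-1}\|.$$

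Our assumptions are the following.

**(H1)** $\underline wI\preceq W_k\preceq\overline wI$ for some constants $\underline w,\overline w>0$.

**(H2)** $\tau\le\rho_k\le2-\frac{\|Q_k^{-1}\|}{2\beta}-\tau$ for some $\tau\in(0,1)$.

**(H3)** $(h,L)$ is $\kappa$-stable. We put $\hat\kappa=1+\kappa\sup_k\sqrt{\|Q_k\|\|M_k\|}$.

**(H4)** $\varepsilon_k\le10^{-6}\tau^8/\hat\kappa^2$ for all large $k$.

Condition (H2) is the relaxation range of [1] with a uniform margin. The numerical factor in (H4) is not optimized; Theorem 2 gives a much better one for constant stepsizes. Below, $C$ denotes positive constants independent of $k$.

**Lemma 3.** *Assume (H1), (H2) and $\varepsilon_k\le10^{-3}\tau^2$. Then there is $t_k\ge0$ such that*

$$\max\{\|\Delta d^k\|_{W_k},\ \|\Delta y^k\|_{Q_k^{-1}},\ \|\Delta p^k\|_{M_k^{-1}}\}\le t_k, \tag{6}$$

$$r_{k+1}^2\le\Big(1+\frac{17\varepsilon_k}{\tau}\Big)r_k^2-\frac{\tau}{320}t_k^2. \tag{7}$$

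**Proof.** We drop the index $k$. Put $g=\nabla f(x^{k+1})-\nabla f(x^k)$ and

$$X=\|\Delta d\|_W,\qquad Y=\|g\|_{Q^{-1}},\qquad s=X+Y,\qquad q=\|Q^{-1}\|/\beta<4.$$

The vector $e=(W_{k+1}-W_k)d^{k+1}$ satisfies $\|e\|_{W^{-1}}\le\eta(r+X)$. By (5),

$$(\Delta p,-\Delta y)=W\Delta d+e+(0,g).$$

Hence (6) holds with $t=2s+\eta r$.

We have $\Delta\tilde u=\rho d+\Delta d$. The monotonicity inequality $\langle\Delta n,\Delta\tilde v\rangle\ge0$ therefore becomes

$$\langle W\Delta d+e+(0,g),\ \rho d+\Delta d\rangle\le0.$$

Expanding this and applying Lemma 1 with $a=\rho d_x$ gives

$$\frac\rho2\big(\|d^{k+1}\|_W^2-r^2\big)+\Big[\Big(1-\frac\rho2\Big)X^2-XY+\frac{Y^2}q\Big]\le2\rho^2\mu\|Q^{-1}\|r^2+2\eta(r+s)^2.$$

By (H2), the bracket is at least $\frac\tau2X^2+\frac1q(Y-\frac q2X)^2$. Since $s\le3X+|Y-\frac q2X|$, the Cauchy–Schwarz inequality bounds this below by $\tau s^2/22$.

Multiply by $2/\rho\in[1,2/\tau]$ and use $r_{k+1}^2\le\|d^{k+1}\|_W^2+\eta(r+s)^2$. We obtain

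$$r_{k+1}^2\le r^2-\frac\tau{22}s^2+\frac{8\varepsilon}\tau(r+s)^2\le\Big(1+\frac{16\varepsilon}\tau\Big)r^2-\frac\tau{40}s^2.$$

Finally, $s^2\ge t^2/8-\eta^2r^2/4$ yields (7). □

Under (H3), apply Definition 1 to $(\tilde x^k,n^k,\tilde v^k)$. This gives points $z^k$, used only in the analysis, such that

$$y^k\in\partial\varphi(z^k),\qquad \|z^k-\tilde x^k\|_{Q_k}\le(\hat\kappa-1)\|d_v^k\|_{M_k}. \tag{8}$$

Define

$$E_k=f(x^k)+\langle x^k,y^k\rangle-\varphi^*(y^k),\qquad \Theta_k=h^*(\tilde v^k)-\varphi^*(y^k),\qquad K_k=K(\tilde v^k,x^k).$$

These numbers are finite, and $K_k=E_k-\Theta_k$. The definition of the conjugate gives $\Theta_k\ge0$. By (5), (8) and the Fenchel equality,

$$E_k-F(z^k)=\langle z^k-x^k,Q_kd_x^k\rangle-D_f(z^k,x^k),\qquad |E_k-F(z^k)|\le3\hat\kappa^2r_k^2. \tag{9}$$

**Lemma 4.** *Assume (H1)–(H4). There are $c>0$ and numbers $0\le R_k\le Cr_k^2$ such that $\Psi_k=E_k+\Theta_k+R_k$ satisfies*

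$$\Psi_k\ge F(z^k),\qquad \Psi_{k+1}\le\Psi_k-cr_k^2\qquad\text{for all large }k. \tag{10}$$

**Proof.** Let

$$T_k=f(x^{k+1})-f(x^k)+\langle y^k,\Delta x^k\rangle=D_f(x^{k+1},x^k)-\rho_k\|d_x^k\|_{Q_k}^2.$$

With $q$ as above, (H2) gives $1-\rho_kq/2\ge(1-\rho_k)^2+\rho_k\tau$. Hence

$$T_k\le-\rho_k(1-\rho_kq/2)\|d_x^k\|_{Q_k}^2\le-\tau^3\|d_x^k\|_{Q_k}^2. \tag{11}$$

Since $z^k\in\partial\varphi^*(y^k)$ and $n^{k+1}\in\partial h^*(\tilde v^{k+1})$,

$$E_{k+1}-E_k\le T_k+\langle x^{k+1}-z^k,\Delta y^k\rangle, \tag{12}$$

$$\Theta_{k+1}-\Theta_k\le\langle\tilde x^{k+1}-z^k,\Delta y^k\rangle-\langle p^{k+1},\Delta\tilde v^k\rangle. \tag{13}$$

For large $k$, relations (6), (8) and $\Delta\tilde u^k=\rho_kd^k+\Delta d^k$ give

$$\|x^{k+1}-z^k\|_{Q_k}\le\hat\kappa r_k,\qquad \|\tilde x^{k+1}-z^k\|_{Q_k}\le(\hat\kappa+1)r_k+t_k,$$

$$\langle p^{k+1},\Delta\tilde v^k\rangle\ge\tau\|d_v^k\|_{M_k}^2-3r_kt_k-t_k^2.$$

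Thus the right-hand sides of (12) and (13) sum to at most

$$-\tau^3r_k^2+6\hat\kappa r_kt_k+2t_k^2\le-\frac{\tau^3}2r_k^2+\frac{20\hat\kappa^2}{\tau^3}t_k^2.$$

Take $R_k=6400\hat\kappa^2\tau^{-4}r_k^2$. By (7) and (H4),

$$R_{k+1}-R_k\le\frac{\tau^3}4r_k^2-\frac{20\hat\kappa^2}{\tau^3}t_k^2.$$

This proves the descent inequality with $c=\tau^3/4$. The lower bound follows from (9). □

We can now state the main result.

**Theorem 1.** *Assume (H1)–(H4), and let $\{u^k\}$ be generated by (4). Then the following hold.*

1. *The sequence $\{\Psi_k\}$ is eventually nonincreasing and converges, and $\sum_k\|\tilde u^k-u^k\|^2<\infty$.*
2. *Every strong cluster point of $\{x^k\}$ is critical, and every strong cluster point of $\{u^k\}$ lies in $\Omega$.*
3. *Let $H$ and $G$ be finite-dimensional, and let $f$ and $h$ be definable in the same o-minimal structure. If $\{u^k\}$ is bounded, then $\sum_k\|u^{k+1}-u^k\|<\infty$ and $\{u^k\}$ converges to a point of $\Omega$. Boundedness holds if $F$ is coercive and either $h$ is finite-valued or $L$ is surjective.*
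4. *Let $f$ be convex and let $F$ have a minimizer. Suppose that $\gamma_{k+1}Q_{k+1}\preceq\gamma_kQ_k$ for some scalars $\gamma_k$ in a compact subset of $(0,\infty)$. Then $\{x^k\}$ converges weakly to a minimizer.*

**Proof.** (1) This follows from (10), $F(z^k)\ge F_*$ and (H1).

(2) By (5) and (8), the vectors $z^k-x^k$, $y^k+\nabla f(x^k)$, $n^k-Lx^k$ and $\tilde v^k-v^k$ have norm at most $Cr_k$, which tends to zero. The graphs of $\partial\varphi$ and $\partial h^*$ are closed, and the claim follows.

(3) Let $\mathcal C\subset\Omega$ be the compact set of cluster points of $\{u^k\}$, and let $\Psi_\infty=\lim\Psi_k$. Consider a subsequence converging to $(\bar v,\bar x)$. The subgradients $y^k$ and $n^k$ are bounded. The subgradient inequality and lower semicontinuity therefore give $\varphi(z^k)\to\varphi(\bar x)$ and $h^*(\tilde v^k)\to h^*(\bar v)$ along it. Moreover, $K(\bar v,\bar x)=F(\bar x)$. By (9),

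$$|\Psi_k-2F(z^k)+K_k|\le Cr_k^2. \tag{14}$$

It follows that $F(\bar x)=K(\bar v,\bar x)=\Psi_\infty$ on $\mathcal C$. Consequently, the whole sequences $F(z^k)$ and $K_k$ tend to $\Psi_\infty$.

The functions $F$ and $-K$ are proper, lower semicontinuous and definable. The subgradients

$$\nabla f(z^k)+y^k\in\partial F(z^k),\qquad (n^k-Lx^k,\,Q_kd_x^k)\in\partial(-K)(\tilde v^k,x^k)$$

have norm at most $Cr_k$. Apply (3) to $F$ on the projection of $\mathcal C$ onto $H$, and to $-K$ on $\mathcal C$. Call the resulting functions $\psi_1$ and $\psi_2$, and put $\psi(t)=\psi_1(t)+\psi_2(t)+\sqrt t$.

Let $\delta_k=\Psi_k-\Psi_\infty$. If $\delta_k=0$ for some large $k$, then (10) shows that the iteration is stationary from then on. Otherwise, by (14), one of the three numbers

$$F(z^k)-\Psi_\infty,\qquad \Psi_\infty-K_k,\qquad Cr_k^2$$

is at least $\delta_k/4$. Since $\psi_1'$ and $\psi_2'$ are nonincreasing, each case gives $Cr_k\psi'(\delta_k/4)\ge1$ for large $k$. Concavity and (10) yield

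$$\psi(\delta_k/4)-\psi(\delta_{k+1}/4)\ge\frac c4\psi'(\delta_k/4)r_k^2\ge\frac{c}{4C}r_k.$$

Hence $\sum r_k<\infty$, which proves finite length and convergence.

If $F$ is coercive, then (10) bounds $z^k$, and hence $x^k$, $n^k$ and $y^k$. For finite-valued $h$, the inclusion $\tilde v^k\in\partial h(n^k)$ bounds $\tilde v^k$. For surjective $L$, the identity $L^*\tilde v^k=y^k$ does so.

(4) Let $x^*$ be a minimizer. Convexity of $f$, the Fenchel inequality and (9) give

$$-\langle Q_kd_x^k,x^k-x^*\rangle\ge E_k-F_*\ge F(z^k)-F_*-3\hat\kappa^2r_k^2. \tag{15}$$

With $V_k=\gamma_kQ_k$, it follows that

$$\|x^{k+1}-x^*\|_{V_{k+1}}^2\le\|x^k-x^*\|_{V_k}^2+Cr_k^2.$$

Thus $\|x^k-x^*\|_{V_k}$ converges and $\{x^k\}$ is bounded. By (15), $F(z^k)\to F_*$, so every weak cluster point of $\{x^k\}$ is a minimizer.

The monotone sequence $V_k$ converges pointwise to a strongly positive operator $V$. If $x'$ and $x''$ are weak cluster points, then $\langle x^k,V_k(x'-x'')\rangle$ converges. Evaluating its limit along the two subsequences gives $\|x'-x''\|_V=0$. □

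### 3.2. Connections to Existing Algorithms

**(i) The setting of [1].** There $\mu=0$, and the operators $W_k$ decrease and are uniformly positive. In finite dimensions this gives $\sum\|W_k-W_{k+1}\|\le\operatorname{tr}W_0$. Hence $\sum\eta_k<\infty$, and (H1) and (H4) hold automatically.

**(ii) Adapted metrics [5].** For constant $(P,Q)$ we have $\eta_k=0$. Replacing $(P,Q)$ by $(\theta P,Q/\theta)$ leaves $\hat\kappa$ unchanged and multiplies $\|Q^{-1}\|$ by $\theta$. Thus every $f$ with a Lipschitz gradient satisfies (H4) for small $\theta$.

**(iii) Dynamic stepsizes [6].** Let $P_k=\frac{\gamma_k}\lambda I$ and $Q_k=\frac1{\gamma_k}I$, with $\lambda\|L\|^2<1$. Then

$$\hat\kappa\le1+\frac\kappa{\sqrt\lambda},\qquad \eta_k=\max\Big\{\frac{\gamma_{k+1}}{\gamma_k},\frac{\gamma_k}{\gamma_{k+1}}\Big\}-1,\qquad \gamma_kQ_k=I.$$

Theorem 1, including part (4), therefore allows stepsizes that move slowly up and down forever.

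**(iv) The original PDFP²O [3].** Here $P_k=\frac\gamma\lambda I$, $Q_k=\frac1\gamma I$ and $\rho_k=1$. In this case a simple condition replaces (H4).

**Theorem 2.** *Let $(h,L)$ be $\kappa$-stable, and suppose that*

$$0<\gamma<2\beta,\qquad 0<\lambda\|L\|^2<1,\qquad \gamma\mu<\frac{\lambda}{2\kappa^2}.$$

*Then the conclusions of Lemma 4 and Theorem 1 hold for PDFP²O.*

**Proof.** Conditions (H1)–(H3) hold, and the proof of Theorem 1 uses (H4) only through Lemma 4. It therefore suffices to prove (10).

Replacing $(f,h,v)$ by $(\gamma f,\gamma h,\gamma v)$ preserves stability, so we may assume $\gamma=1$. Choose $\nu>\kappa^2/\lambda>1$ with $\nu\mu<\frac12$, and put

$$\theta=\frac{\kappa^2}{\lambda\nu}<1,\qquad \ell=\max\{1,1/\beta\}<2.$$

Write $a=d_x^k$, $a^+=d_x^{k+1}$, $g=\nabla f(x^{k+1})-\nabla f(x^k)$, $B_k=\|d_v^k\|_M^2$ and $\xi=z^k-x^{k+1}$. Since $\|M\|\le1/\lambda$, (8) gives $\|\xi\|^2\le\theta\nu B_k$.

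We have $\Delta y^k=a-g-a^+$. Together with the monotonicity of $\partial h^*$, this gives

$$\|a-g\|^2-\|a^+\|^2-\|\Delta y^k\|^2=2\langle a^+,\Delta y^k\rangle\ge B_{k+1}-B_k. \tag{16}$$

The right-hand sides of (12) and (13) sum to $T_k+\langle a^+-2\xi,\Delta y^k\rangle-B_{k+1}$. Use

$$-2\langle\xi,\Delta y^k\rangle\le\theta B_k+\nu\|\Delta y^k\|^2$$

and then (16). With $R_k=\nu\|d_x^k\|^2+(\nu+\frac12)B_k$, the result is

$$\Psi_{k+1}-\Psi_k\le T_k+\nu\big(\|a-g\|^2-\|a\|^2\big)-(1-\theta)B_k.$$

By Lemma 1, $T_k\le-\|a\|^2+\frac12\langle g,a\rangle+\nu S$. Hence the first two terms on the right sum to at most

$$(\nu\mu\ell-1)\|a\|^2+\big(\tfrac12+\nu(\ell-\mu-2)\big)\langle g,a\rangle.$$

This expression is affine in $\langle g,a\rangle\in[-\mu\|a\|^2,\ell\|a\|^2]$. Its values at the two endpoints are

$$-(2+\mu)\big(\tfrac12-\nu\mu\big)\|a\|^2\qquad\text{and}\qquad-(2-\ell)\big(\tfrac12+\nu\ell\big)\|a\|^2.$$

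Both coefficients are negative, which proves the descent inequality.

Finally, (9) and $\ell<2$ give $E_k-F(z^k)\ge-\langle a,\xi\rangle-\|\xi\|^2$. Since $R_k\ge\nu\|a\|^2+(1+\frac1{2\nu})\|\xi\|^2$, we conclude that $\Psi_k\ge F(z^k)$. □

### 3.3. Convergence Rates

#### 3.3.1. Rates for Stable Pairs

Theorem 1(1) gives $\min_{j\le k}r_j=o(1/\sqrt k)$ without convexity. For convex $f$, the exponent doubles.

**Theorem 3.** *Under the hypotheses of Theorem 1 or Theorem 2, suppose that $\mu=0$, $\Omega\ne\emptyset$ and $\{u^k\}$ is bounded. Then*

$$F(z^k)-F_*=O(1/k),\qquad \min_{j\le k}r_j=O(1/k).$$

*If also $\sum\eta_k<\infty$, then $r_k=O(1/k)$. If, in addition, $h$ is Lipschitz on bounded sets, then $F(x^k)-F_*=O(1/k)$.*

**Proof.** Let $(v^*,x^*)\in\Omega$. By (15), $E_k-F_*\le Cr_k$. Moreover,

$$F_*-K_k\le K(v^*,x^k)-K(\tilde v^k,x^k)\le\langle Lx^k-n^k,v^*-\tilde v^k\rangle\le Cr_k.$$

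Since $\Psi_k=2E_k-K_k+R_k$, the number $\delta_k=\Psi_k-F_*\ge0$ is at most $Cr_k$. Now (10) gives $\delta_{k+1}\le\delta_k-\delta_k^2/C$ for large $k$, and so $\delta_k=O(1/k)$.

Both $F(z^k)-F_*$ and $c\sum_{j\ge k}r_j^2$ are at most $\delta_k$. In particular, $\sum_{k/2\le j\le k}r_j^2=O(1/k)$. This proves the first two claims.

If $\sum\eta_k<\infty$, then (7) gives $r_k\le Cr_j$ for all large $j\le k$. Hence $r_k=O(1/k)$. The last claim follows from $\|x^k-z^k\|\le Cr_k$. □

In the finite-dimensional setting of [1], the iterates are bounded by [1, Theorem 1], and $\sum\eta_k<\infty$ by Section 3.2(i). Under (H2), the residual there is thus $O(1/k)$ for every separable or polyhedral $h$ and every $L$.

#### 3.3.2. An Averaged Bound without Stability

**Theorem 4.** *Assume (H1) and (H2), and let $h$ be $R$-Lipschitz. Suppose that $\varepsilon_k\le\varepsilon$ for large $k$, where $0<\varepsilon\le10^{-6}\tau^8$. Then, with $\hat R=R\sup_k\|M_k\|^{1/2}$,*

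$$\limsup_{N\to\infty}\frac1N\sum_{k<N}r_k^2\le5\cdot10^4\,\tau^{-8}\hat R^2\varepsilon.$$

**Proof.** By (5), (6) and (11), for large $k$,

$$K_{k+1}-K_k\le T_k+\langle Lx^{k+1}-n^k,\Delta\tilde v^k\rangle\le-\tau^3\|d_x^k\|_{Q_k}^2+r_kt_k+\langle p^k,\Delta\tilde v^k\rangle.$$

Put $I_k=\langle p^k,\tilde v^k\rangle$. Since $\|\tilde v^k\|\le R$,

$$I_{k+1}-I_k\ge\langle p^k,\Delta\tilde v^k\rangle-\hat Rt_k,\qquad \langle p^k,\Delta\tilde v^k\rangle\ge\tau\|d_v^k\|_{M_k}^2-r_kt_k.$$

Let $Z_k=K_k-2I_k+\frac{\tau^4}{68\varepsilon}r_k^2$. Using (7) and Young's inequality,

$$Z_{k+1}-Z_k\le-\frac{3\tau^3}4r_k^2+2r_kt_k+2\hat Rt_k-\frac{\tau^5t_k^2}{21760\,\varepsilon}\le-\frac{\tau^3}2r_k^2+\frac{25000\,\varepsilon\hat R^2}{\tau^5}.$$

Moreover, $K_k\ge F(x^k)-2R\|Lx^k-n^k\|\ge F_*-Cr_k$ and $|I_k|\le Cr_k$. Hence $Z_k$ is bounded below, and summation finishes the proof. □

## 4. Examples

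**Deblurring.** Consider (2) on a grid with $N$ pixels, and assume $A\mathbf 1\neq0$. Then $F$ is coercive and the data are definable. The second derivative of $\log(1+t^2)$ lies in $[-\frac14,2]$, so we may take $1/\beta=2\|A\|^2$ and $\mu=\|A\|^2/4$.

The bases of $L$ are the spanning trees of the grid. For a spanning tree $J$ and $x\perp\mathbf 1$,

$$\|x\|\le\tfrac{\sqrt N}2\big(\max_ix_i-\min_ix_i\big)\le\tfrac{\sqrt N}2\|L_Jx\|_1\le\tfrac N2\|L_Jx\|.$$

Thus $\chi(L)\le N/2$. By Theorem 2, PDFP²O converges from every starting point if $\lambda<1/8$ and $\gamma\|A\|^2<8\lambda/N^2$.

This stepsize is very small for large images. The next result shows that the dependence on $\chi(L)$ cannot be avoided in a bound valid for all separable $h$.

**Proposition 1.** *Consider PDFP²O with $\gamma>0$ and $0<\lambda\|L\|^2<1$.*

1. *Let $L$ be any nonzero matrix, and let $\gamma\mu\ge\lambda/(\chi(L)^2-\lambda)$. There are a separable $h$ and a function $f$ with $\mu$-Lipschitz gradient such that $F_*$ is finite and some bounded orbit satisfies $\inf_kr_k>0$.*
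2. *Let $L:\mathbb R\to\mathbb R^2$ be given by $Lx=(x,0)$. There is a single convex Lipschitz function $h$ for which such an $f$ and such an orbit exist for all $\gamma$, $\lambda$ and $\mu>0$.*

**Proof.** For $\sigma>0$ with $\lambda\sigma^2<1$, define $\mu_\sigma$ by $(1-\lambda\sigma^2)(1+\gamma\mu_\sigma)=1$. Consider the planar recursion

$$\alpha^+=(1-\lambda\sigma^2)\alpha+\frac{\lambda\sigma}\gamma(1+\gamma\mu_\sigma)\xi,\qquad \xi^+=(1+\gamma\mu_\sigma)\xi-\gamma\sigma\alpha^+. \tag{17}$$

Its matrix has determinant $1$ and trace $2-\lambda\sigma^2\in(1,2)$, so it is similar to a nontrivial rotation. Every nonzero orbit stays on an ellipse, and its steps are bounded away from zero.

(1) Let $J$ attain $\chi(L)$, and put $\sigma=1/\chi(L)$. Then $\mu_\sigma\le\mu$. Choose unit vectors with $L_Je=\sigma e'$ and $L_J^*e'=\sigma e$, and extend $e'$ by zero outside $J$.

Let $h$ be the indicator of $\{w:w_J=0\}$, and let $f(x)=-\frac{\mu_\sigma}2\langle e,x\rangle^2$. Then $F$ is the indicator of $\ker L$. On the points $(v,x)=(\alpha e',\xi e)$, the algorithm is exactly (17).

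(2) Put $e_j=(1/j,\sqrt{1-1/j^2})$ and

$$h(w)=\sum_{j\ge1}2^{-j}|\langle e_j,w\rangle-1|.$$

Choose $j$ so large that $\sigma=1/j$ satisfies $\mu_\sigma\le\mu$. For $i\ne j$ we have $|j/i-1|\ge1/(j+1)$. Hence, near $(j,0)$, the terms with $i\neq j$ sum to an affine function, whose gradient we call $\bar v$. It follows that $\bar v+\alpha e_j\in\partial h(n)$ whenever $|\alpha|\le2^{-j}$, $n$ is near $(j,0)$, and $\langle e_j,n\rangle=1$.

Let $f(x)=-\bar v_1x+\phi(x-j)$, where $\phi$ is bounded, $\phi'$ is $\mu_\sigma$-Lipschitz, and $\phi(\xi)=-\mu_\sigma\xi^2/2$ near $0$. Since $\bar v\in\partial h(j,0)$, the objective is bounded below. By (5), every sufficiently small orbit of (17) gives an orbit $(v,x)=(\bar v+\alpha e_j,\ j+\xi)$ of the algorithm. □

For every matrix $L$, the sufficient bound of Theorem 2 for separable $h$ and the failure threshold in Proposition 1(1) therefore differ by the factor $2/(1-\lambda/\chi(L)^2)$.

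## 5. Conclusions

For stable pairs $(h,L)$, the algorithm of Huang et al. has a merit function that does not refer to a solution. It yields convergence results for nonconvex $f$ with small primal stepsizes, for slowly oscillating metrics, and a faster residual rate on convex problems. Stability holds for all separable or polyhedral convex penalties in finite dimensions, with no rank condition on $L$. We have not determined the exact constant between Theorem 2 and Proposition 1. For isotropic total variation with nonconvex $f$, we have only the averaged bound of Theorem 4.
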